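# A SHORT PROOF OF THE FINITE-REFERENCE AUC BOUND FOR BOUNDED MULTIMODAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An additive projection estimated from a finite reference can misorder two inputs. For a fixed bounded predictor and an independent i.i.d. reference, Anonymous (2026) bounds the resulting AUC error by citing Hoeffding's inequality. We give a self-contained proof with the same assumptions and constant. It uses concavity of the logarithm and Markov's inequality for one explicit product. It needs no moment generating function, Taylor estimate or parameter optimisation, and it yields a slightly smaller bound. Under a margin condition with exponent $\alpha$, we recover the stated rates and remove their logarithmic factor. Two examples show that the constant 32 and the order $n^{-\alpha/2}$ cannot be improved under these assumptions. The product argument specialises known methods from concentration theory. Our contribution is a shorter derivation, not a new concentration inequality.

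## 1 INTRODUCTION

Empirical multimodally-additive projection (EMAP) replaces a predictor by an additive approximation built from reference rows (Hessel & Lee, 2020). The approximation inherits the sampling error of those rows. Consequently, its area under the ROC curve (AUC) can differ from that of the population projection.

*Baseline-Relative Projection Diagnostics for Multimodal Prediction* (Anonymous, 2026), henceforth BRPD, studies projection and its sampling error in four propositions. None is labelled a theorem. We take its Proposition 3 as the main result, since the other three record exact identities. For a predictor bounded by $B$ and $n$ i.i.d. reference rows, independent of fitting and evaluation, it states that

$$\mathbb{E}_R\big|\mathrm{AUC}(\widehat P_n f)-\mathrm{AUC}(P_Qf)\big|\le \mathbb{E}\exp\Big(-\frac{n\Delta^2}{32B^2}\Big).$$

Here $\widehat P_nf$ and $P_Qf$ are the estimated and population projections. The margin $\Delta$ is the difference in $P_Qf$ between a random positive and a random negative input. BRPD delegates the essential estimate to Hoeffding's inequality.

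That inequality controls deviations of every size. A ranking error needs only one threshold, zero, which is the midpoint of the possible margins. At this threshold an elementary fact suffices: *if numbers in $[a,b]\subset(0,\infty)$ have arithmetic mean at least $(a+b)/2$, then their geometric mean is at least $\sqrt{ab}$.* Markov's inequality then gives the bound directly.

Section 3 gives the full proof and the margin rates. Section 4 establishes sharpness. Appendix A proves the other three propositions of BRPD, so all four are covered. No proof uses a result of BRPD or a cited concentration inequality.

## 2 RELATED WORK

**Projection and ranking error.** Hessel & Lee (2020) introduced EMAP and proved its least-squares optimality. BRPD contains the only earlier proof of the finite-reference AUC bound that we know. We retain its reduction to one positive-negative pair and its expression of the margin as an average. Audibert & Tsybakov (2007) obtained logarithm-free rates for plug-in classifiers from exponential bounds and a margin condition. We apply the same principle, with one random threshold in place of their dyadic decomposition.

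**Elementary concentration.** The scalar bound (4) below is the midpoint case of Theorem 1 of Hoeffding (1963). For binary variables it is the familiar majority-vote bound $(4p(1-p))^{n/2}$. Mulzer (2018) surveys five proofs of Chernoff's bound, including the product argument of Impagliazzo & Kabanets (2010). The closest argument to ours is Proposition 1 of Orabona & Jun (2021), which builds on Orabona & Pál (2016). It bounds a product of affine betting factors by a chord of the logarithm and then maximises over the betting fraction. The chord step is taken from this line of work. Section 5 makes the comparison precise.

**Decomposition and covariance.** Commuting projections are a standard route to functional ANOVA (Kuo et al., 2010). The exact AUC variance is classical (Bamber, 1975), and DeLong et al. (1988) treat correlated AUCs. BRPD derives its covariance from the orthogonality of the decomposition of Hoeffding (1948). Our appendix uses the standard device of conditioning on one sample at a time.

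## 3 REFERENCE-INDUCED RANKING ERROR

### 3.1 Reference law and score convention

Let $J$ be the law of a reference row $Z=(U,V)$, and put $Q=J_U\otimes J_V$. Fix a measurable real-valued predictor $f\in L^2(Q)$, with mean $\mu_Q$. Conditional on the fitted predictor, the reference $R=(Z_1,\dots,Z_n)$ consists of independent draws from $J$. It is independent of all evaluation data. For $x=(u,v)$, the two projections are

$$
\begin{aligned}
P_Qf(x)&=\mathbb{E}\{f(u,V)+f(U,v)\}-\mu_Q,\\
\widehat P_nf(x)&=\frac1n\sum_i\{f(u,V_i)+f(U_i,v)\}-\widehat\mu,
\qquad \widehat\mu=\frac1{n^2}\sum_{i,j}f(U_i,V_j).
\end{aligned}\tag{1}
$$

Let $X^+$ and $X^-$ be independent inputs from the positive and negative evaluation classes. With $H(t)=\mathbf 1\{t>0\}+\tfrac12\mathbf 1\{t=0\}$, a score function $s$ has $\mathrm{AUC}(s)=\mathbb{E}H(s(X^+)-s(X^-))$.

For inputs $x=(u,v)$ and $x'=(u',v')$, write

$$W_f(Z)=f(u,V)-f(u',V)+f(U,v)-f(U,v').$$

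Subtracting (1) at the two inputs removes the constants and leaves

$$\Delta:=P_Qf(x)-P_Qf(x')=\mathbb{E}W_f(Z),\qquad
\widehat\Delta:=\widehat P_nf(x)-\widehat P_nf(x')=\frac1n\sum_iW_f(Z_i).\tag{2}$$

Expectations and probabilities over $\Delta$ use $(x,x')=(X^+,X^-)$. The quantity to be bounded is

$$\varepsilon_n(f)=\mathbb{E}_R\big|\mathrm{AUC}(\widehat P_nf)-\mathrm{AUC}(P_Qf)\big|.$$

### 3.2 The product argument

**Proposition 1 (Finite-reference AUC error).** *Use the independent reference of Section 3.1 and let $B>0$. Suppose that $|f(u,V)|\le B$ and $|f(U,v)|\le B$ almost surely, for almost every evaluation input $(u,v)$ of either class. Then, for every $n\ge1$,*

$$\varepsilon_n(f)\;\le\;\mathbb{E}\Big[\Big(1-\frac{\Delta^2}{16B^2}\Big)^{n/2}\Big]\;\le\;\mathbb{E}\exp\Big(-\frac{n\Delta^2}{32B^2}\Big)=:\beta_n(f).\tag{3}$$

*Proof.* Fix the evaluation pair, so that $|W_f|\le4B$, and put $\delta=\Delta/(4B)\in[-1,1]$. We show that

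$$\Pr\nolimits_R\{H(\widehat\Delta)\ne H(\Delta)\}\le(1-\delta^2)^{n/2}.\tag{4}$$

If $\delta=0$, the right side is one. If $|\delta|=1$, then $W_f$ is almost surely constant and the left side is zero. Otherwise, set

$$T_i=1-\delta\,\frac{W_f(Z_i)}{4B}.$$

These variables are independent, have mean $1-\delta^2$, and lie in $[1-|\delta|,\,1+|\delta|]$. Let $\ell$ be the affine function that agrees with $\log$ at both ends of this interval. It is increasing, and concavity gives $\ell\le\log$ on the interval.

If $H(\widehat\Delta)\ne H(\Delta)$, then $\delta\widehat\Delta\le0$. By (2), the average of the $T_i$ is then at least the midpoint $1$. Hence

$$\sum_i\log T_i\;\ge\;\sum_i\ell(T_i)\;\ge\;n\,\ell(1)\;=\;\frac n2\log(1-\delta^2).$$

Markov's inequality and independence now give (4):

$$\Pr\nolimits_R\Big\{\prod_iT_i\ge(1-\delta^2)^{n/2}\Big\}\le\frac{(1-\delta^2)^n}{(1-\delta^2)^{n/2}}=(1-\delta^2)^{n/2}.$$

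Since $0\le H\le1$, averaging (4) over the evaluation pair gives the first inequality in (3). The second is $1-y\le e^{-y}$. □

### 3.3 Margin rates and paired contrasts

**Proposition 2 (Margin rates).** *In the setting of Proposition 1, suppose that $\Pr(|\Delta|\le t)\le Ct^\alpha$ for all $t>0$, where $\alpha>0$. Then*

$$\beta_n(f)\le\inf_{t>0}\Big\{Ct^\alpha+\exp\Big(-\frac{nt^2}{32B^2}\Big)\Big\}.\tag{5}$$

*For $n\ge2$, the right side is at most $C(32B^2\log n/n)^{\alpha/2}+n^{-1}$. Moreover, for every $n\ge1$,*

$$\beta_n(f)\le C\,\Gamma(1+\alpha/2)\Big(\frac{32B^2}{n}\Big)^{\alpha/2}.\tag{6}$$

*Proof.* Let $\xi$ be a standard exponential variable independent of $\Delta$, and put $\tau=(32B^2\xi/n)^{1/2}$. Then $\Pr(\tau\ge t)=\exp(-nt^2/(32B^2))$ for $t\ge0$, so

$$\beta_n(f)=\Pr(|\Delta|\le\tau).$$

For any $t>0$, this event requires $|\Delta|\le t$ or $\tau\ge t$, which proves (5). Taking $t^2=32B^2\log n/n$ gives the logarithmic form. Conditioning on $\tau$ instead gives $\beta_n(f)\le C\,\mathbb{E}\tau^\alpha$, which is (6). □

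Inequalities (3) and (5), with the logarithmic form, contain every assertion of BRPD Proposition 3. The middle term of (3) and the rate (6) strengthen it.

**Paired contrasts.** For a fusion head $f_h$, a baseline $f_c$ and a projection $P$, BRPD reports

$$
\begin{aligned}
G&=\mathrm{AUC}(f_h)-\mathrm{AUC}(f_c), & G_p&=\mathrm{AUC}(Pf_h)-\mathrm{AUC}(Pf_c),\\
E_p&=G-G_p, & D_p(f)&=\mathrm{AUC}(f)-\mathrm{AUC}(Pf).
\end{aligned}
$$

Suppose both predictors satisfy the assumptions of Proposition 1. Replacing $P_Q$ by $\widehat P_n$ changes $D_p(f)$ by at most $\beta_n(f)$ in expected absolute value. By the triangle inequality, the change in $G_p$ or $E_p$ is at most $\beta_n(f_h)+\beta_n(f_c)$. An independent scoring sample estimates each AUC without bias given $R$. The same quantities therefore bound the biases of the estimated contrasts.

## 4 SHARPNESS

**Proposition 3 (Optimal constant and order).** *Under the assumptions of Proposition 1, the inequality $\varepsilon_n(f)\le\beta_n(f)$ fails in general if 32 is replaced by a smaller positive constant. For each $\alpha>0$, some example satisfying the assumptions of Proposition 2 has $\liminf_n n^{\alpha/2}\varepsilon_n(f)>0$.*

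*Proof.* Both examples use $f(u,v)=uv$ on $[-1,1]^2$ and $B=1$.

First take $X^+=(1,1)$ and $X^-=(-1,-1)$. Let $U=V$ be a random sign with mean $\delta\in(0,1)$. Then $W_f=4V$, $\Delta=4\delta$ and $\mathrm{AUC}(P_Qf)=1$. For even $n$, the event $\widehat\Delta=0$ alone gives

$$\varepsilon_n(f)\ge\frac12\binom n{n/2}2^{-n}(1-\delta^2)^{n/2}\ge\frac{(1-\delta^2)^{n/2}}{2(n+1)}.$$

Suppose the bound holds with $c>0$ in place of 32. Taking logarithms, dividing by $n$ and letting $n\to\infty$ gives $\tfrac12\log(1-\delta^2)\le-16\delta^2/c$. Dividing by $\delta^2$ and letting $\delta\to0$ gives $c\ge32$.

Next take $X^+=(1,M)$ and $X^-=(0,0)$, where $\Pr(M\le t)=t^\alpha$ on $[0,1]$. Let $U=1$ and let $V$ be a fair sign. Then $\Delta=M$, so the margin condition holds with $C=1$. Also $\widehat\Delta=M+\overline V$, where $\overline V=n^{-1}\sum_iV_i$. Thus

$$\varepsilon_n(f)=\Pr(M<-\overline V)\ge n^{-\alpha/2}\Pr(\overline V\le-n^{-1/2}).$$

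The last probability has a positive limit by the central limit theorem. □

## 5 DISCUSSION

First, a comparison of proofs should count the work inside their citations. Table 1 lists the steps that each route uses to bound the error for one pair.

Table 1: Steps in the pairwise bound. Every route also uses independence, one chord inequality and Markov's inequality.

| Route | Quantity controlled | Further steps |
|---|---|---|
| BRPD, through Theorem 2 of Hoeffding (1963) | Exponential moment with a free parameter | Prove Hoeffding's lemma, optimise the parameter, reflect for the other sign |
| Theorem 1 of Hoeffding (1963), as in Mulzer (2018) | Exponential moment with a free parameter | Optimise the parameter, evaluate a relative entropy, reflect, apply $1-y\le e^{-y}$ |
| Adapting Proposition 1 of Orabona & Jun (2021) | Product with a free betting fraction | Optimise the fraction, evaluate a relative entropy, apply $1-y\le e^{-y}$ |
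| Section 3.2 | One explicit product with known mean | Apply $1-y\le e^{-y}$ |

Second, the saving comes from specialising to the midpoint before calculating. The variable $T_i/(1-\delta^2)$ is one member of the family of betting factors used by Orabona & Jun. Our chord inequality is also Hoeffding's convexity step, read through the logarithm. At the midpoint, the correct coefficient is the normalised margin $\delta$ itself. The same number $1-\delta^2$ then appears as the mean of each factor and as the product of its two endpoints. This coincidence removes the optimisation and the entropy calculation, and it treats both signs together. Our claim of simplicity concerns these removed steps, relative to the proofs known to us.

Third, the assumptions are those of BRPD. The results require an i.i.d. reference that is independent of fitting and evaluation. They do not cover a reference that is also the scoring set.

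## 6 CONCLUSION

For a bounded predictor and an independent i.i.d. reference, the finite-reference AUC bound follows from one chord of the logarithm and Markov's inequality. The proof retains the optimal constant 32. Under the margin condition, one random threshold gives both the rates stated in BRPD and the optimal order $n^{-\alpha/2}$.

## REPRODUCIBILITY STATEMENT

Every proposition is proved in the text or in Appendix A. No claim depends on data or numerical computation.

## DISCLOSURE OF LARGE LANGUAGE MODEL USE

A language model wrote this paper, including its proofs. The proofs have not been formally verified.

## A PROJECTION GEOMETRY AND EXACT MOMENTS

Propositions 4, 5 and 6 are BRPD Propositions 1, 2 and 4, respectively. The main text does not depend on them.

**Proposition 4 (Additive projection and its residual).** *On $L^2(Q)$, the functions $g(U)+h(V)$ with square-integrable $g,h$ form a closed subspace, and $P_Q$ projects orthogonally onto it. The residual $r=f-P_Qf$ has $\mathbb{E}_Q[r\mid U]=\mathbb{E}_Q[r\mid V]=0$ and $\|f\|_Q^2=\|P_Qf\|_Q^2+\|r\|_Q^2$. For the game $\nu_x(S)=\mathbb{E}_Qf(x_S,X_{-S})$,*

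$$r(x)=\nu_x(\{U,V\})-\nu_x(\{U\})-\nu_x(\{V\})+\nu_x(\varnothing).$$

*The off-diagonal SHAP interaction is $r(x)/2$.*

*Proof.* Let $\mathsf E_U$ and $\mathsf E_V$ integrate out the indicated coordinate. They are conditional expectations under $Q$, hence orthogonal projections, and they commute by Fubini's theorem. Definition (1) reads

$$I-P_Q=(I-\mathsf E_U)(I-\mathsf E_V).$$

A product of commuting orthogonal projections is an orthogonal projection, so $P_Q$ is one too. This gives the norm identity and a closed range. The product annihilates additive functions, and every $P_Qf$ is additive, which identifies that range. Applying $\mathsf E_U$ or $\mathsf E_V$ to the product gives zero. Expanding the product gives the four game values. For two players, the symmetric SHAP convention defines the interaction as half this mixed difference (Lundberg et al., 2018). □

The remaining second moments all follow from one identity. Write $y^{\otimes2}=yy^\top$. Let $\overline g$ be the average of $m$ independent copies of a square-integrable random vector $g$. Independent centred terms are uncorrelated, so

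$$\mathbb{E}\big[\overline g^{\,\otimes2}\big]=(\mathbb{E}g)^{\otimes2}+\frac1m\,\mathbb{E}\big[(g-\mathbb{E}g)^{\otimes2}\big].\tag{7}$$

**Proposition 5 (Centring bias and margin moments).** *Use the independent reference of Section 3.1 and fix $x=(u,v)$. Suppose that $f(u,V)$, $f(U,v)$ and $f(Z)$ are integrable, and put $\mu_J=\mathbb{E}f(Z)$. Then*

$$\mathbb{E}\widehat P_nf(x)-P_Qf(x)=-\frac{\mu_J-\mu_Q}{n}.$$

*For $n\ge2$, replacing $\widehat\mu$ by the average over $i\ne j$ removes this bias and changes no ranking. For a fixed pair $x,x'$ with square-integrable $W_f$, we have $\mathbb{E}\widehat\Delta_f=\Delta_f$ and $\mathrm{Var}(\widehat\Delta_f)=\mathrm{Var}_J(W_f)/n$. If a second predictor $g$ shares the reference and has square-integrable $W_g$, then*

$$\mathrm{Cov}(\widehat\Delta_f,\widehat\Delta_g)=\mathrm{Cov}_J(W_f,W_g)/n.$$

*Proof.* The single sum in (1) is unbiased. The pair $(U_i,V_j)$ has law $Q$ when $i\ne j$ and law $J$ when $i=j$. The latter case accounts for a fraction $1/n$ of the terms, so $\mathbb{E}\widehat\mu=\mu_Q+(\mu_J-\mu_Q)/n$. The off-diagonal average has mean $\mu_Q$. Neither centring constant appears in (2), so the rankings agree. The margin moments follow from (2) and (7), applied to $W_f$ and to the vector $(W_f,W_g)$. □

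This calculation is essentially that of BRPD and is included for completeness.

**Proposition 6 (Covariance of paired AUCs).** *Condition on the fitted predictors and the reference. Let $s=(f_h,f_c,\widehat P_nf_h,\widehat P_nf_c)$ and $K_k(x,y)=H(s_k(x)-s_k(y))$. Take independent i.i.d. samples of $n_+\ge1$ positive and $n_-\ge1$ negative inputs, independent of fitting and of the reference. Put*

$$\widehat\theta=\frac1{n_+n_-}\sum_{i,j}K(X_i^+,X_j^-),\qquad\theta=\mathbb{E}K(X^+,X^-),$$

$$a(x)=\mathbb{E}K(x,X^-)-\theta,\qquad b(y)=\mathbb{E}K(X^+,y)-\theta,\qquad r=K-\theta-a-b.$$

*Let $\Sigma_a,\Sigma_b,\Sigma_r$ be the second-moment matrices of $a(X^+)$, $b(X^-)$ and $r(X^+,X^-)$. Then $\mathbb{E}\widehat\theta=\theta$ and*

$$\mathrm{Cov}(\widehat\theta)=\frac{\Sigma_a}{n_+}+\frac{\Sigma_b}{n_-}+\frac{\Sigma_r}{n_+n_-}.\tag{8}$$

*Every fixed contrast matrix $L$ gives $\mathrm{Cov}(L\widehat\theta)=L\,\mathrm{Cov}(\widehat\theta)L^\top$. In particular, this applies to*

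$$L\theta=(\theta_1-\theta_2,\ \theta_3-\theta_4,\ \theta_1-\theta_2-\theta_3+\theta_4,\ \theta_1-\theta_3,\ \theta_2-\theta_4)^\top=(G,G_p,E_p,D_p(f_h),D_p(f_c))^\top.$$

*Proof.* Unbiasedness follows by linearity. By their definitions, $a$ and $b$ have mean zero, and $r$ has mean zero in each argument. Let bars denote averages over the negative sample. Given that sample, $\widehat\theta$ averages $n_+$ independent copies of $\theta+\overline b+a(X^+)+\overline r(X^+)$, whose mean is $\theta+\overline b$. Applying (7) conditionally and taking expectations gives

$$\mathbb{E}\big[\widehat\theta^{\,\otimes2}\big]=\mathbb{E}\big[(\theta+\overline b)^{\otimes2}\big]+\frac1{n_+}\mathbb{E}\big[(a(X^+)+\overline r(X^+))^{\otimes2}\big].$$

With $X^+$ fixed, both vectors on the right are averages over the negative sample, with means $\theta$ and $a(X^+)$. Applying (7) to each gives

$$\mathbb{E}\big[\widehat\theta^{\,\otimes2}\big]=\theta^{\otimes2}+\frac{\Sigma_b}{n_-}+\frac1{n_+}\Big(\Sigma_a+\frac{\Sigma_r}{n_-}\Big).$$

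This is (8). The formula for $L\widehat\theta$ follows from bilinearity of covariance. □
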